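# The Variance of Haber's Quadrature as an Average of Riemann Sums

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A$ be a $k$-dimensional interval, of volume $|A|$. An estimate of $\int_A f$ formed from $N$ independent, uniformly distributed points has a standard deviation proportional to $N^{-1/2}$. Haber [1] proposed cutting $A$ into $N$ congruent subintervals and drawing one point from each. His main result [1, Theorem 3] concerns integrands with a bounded continuous gradient, and subintervals that do not become arbitrarily thin. It says that for large $N$ the standard deviation then lies between two constant multiples of $d''N^{-1/2-1/k}$, where

$$d''=\frac{|A|^{1+1/k}}{12^{1/2}}\left(\frac1{|A|}\int_A|\nabla f|^2\right)^{1/2},$$

and that it is asymptotic to $d''N^{-1/2-1/k}$ when the subintervals are cubes.

Haber expands $f$ about the center of each subinterval and estimates the terms arising from the remainder. The shortest proof known to me is that of He and Zhu [2, Lemma 1], who credit Owen [3]. It follows the same plan, for cubes and for $f$ continuously differentiable up to the boundary. The limit for cubes also appears in [4, Lemma 2], and there is a related formula in the theory of quantization [5].

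In this paper we prove Haber's full theorem without expanding $f$. We write each variance as a mean squared difference and use *the same pair of random points, translated, in every subinterval*. The mean value theorem then turns the sum over the subintervals into a Riemann sum exactly, so that there is no Taylor remainder to estimate.

**2. The Procedure.** We take $A$ to be open, and cut its $j$th edge into equal parts of length $h_j$, for $j=1,\dots,k$. Apart from a set of measure zero, $A$ is then the union of $N$ disjoint translates

$$A_i=c_i+B,\qquad B=(0,h_1)\times\dots\times(0,h_k),$$

each of volume $|A|/N$. Points $x_i$ are drawn independently, $x_i$ being uniform on $A_i$. The estimate of the integral, in the notation of [1], is

$$J''=\frac{|A|}{N}\sum_{i=1}^N f(x_i).$$

We write $E$ for the mean, $\sigma^2$ for the variance, $f_j$ for $\partial f/\partial x^j$, and $\delta$ for $\max_j h_j$.

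Only one fact about limits is needed, the convergence of Riemann sums. If $g$ is bounded and continuous on $A$, then along any sequence of subdivisions with $\delta\to0$,

$$\sup_{\xi_1\in A_1,\dots,\xi_N\in A_N}\left|\sum_{i=1}^N|A_i|\,g(\xi_i)-\int_A g\right|\longrightarrow0.\tag{1}$$

(The left side is at most the integral of the step function whose value on $A_i$ is the oscillation of $g$ there. These step functions are uniformly bounded and tend to zero almost everywhere.)

**3. Error Analysis.** We first find the variance without any restriction on the shape of the subintervals.

**THEOREM 1.** *If $f$ has a bounded continuous gradient on $A$, then as $\delta\to0$*

$$\sigma^2(J'')=\frac{|A|}{12N}\left(\sum_{j=1}^k h_j^2\int_A f_j^2+o(\delta^2)\right).\tag{2}$$

*Proof.* Let $u$ and $v$ be independent and uniform on $B$, and put $z=u-v$. For each $i$, the variables $f(c_i+u)$ and $f(c_i+v)$ are independent copies of $f(x_i)$, so the mean square of their difference is $2\sigma^2(f(x_i))$. Adding the variances gives $\sigma^2(J'')=\dfrac{|A|}{2N}E(S)$, where

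$$S=\sum_{i=1}^N|A_i|\,\bigl[f(c_i+u)-f(c_i+v)\bigr]^2=\sum_{i=1}^N|A_i|\,\bigl[z\cdot\nabla f(\xi_i)\bigr]^2.\tag{3}$$

The second equality is the mean value theorem, with points $\xi_i\in A_i$ depending on $u$ and $v$. In the last sum the coefficient of $z^jz^l$ is a Riemann sum for $f_jf_l$. Since $|z^j|\le\delta$, it follows from (1) that

$$S=\sum_{j,l=1}^k z^jz^l\int_A f_jf_l+o(\delta^2),\tag{4}$$

uniformly in $u$ and $v$. The $z^j$ are independent, with mean $0$ and variance $h_j^2/6$. Taking means in (4) therefore gives (2). ∎

The $\xi_i$ need not be chosen measurably. Means are taken only in (4), which compares two bounded continuous functions of $(u,v)$.

To obtain Haber's statement, it remains to compare the edges $h_j$ with their geometric mean $h=(|A|/N)^{1/k}$.

*Definition* (as in [1]). The *modulus of regularity* of the subintervals is $(h/\delta)^k$. It is at most $1$, with equality just for cubes.

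**THEOREM 2** (Haber). *Let $f$ have a bounded continuous gradient on $A$, and let $N\to\infty$ through subdivisions whose moduli of regularity are at least $\rho>0$. Put $C_1=\rho^{-1/k}$ and $C_2=\rho^{1-1/k}$. Then for each $\epsilon>0$ and all sufficiently large $N$,*

$$(C_2-\epsilon)\,d''N^{-1/2-1/k}\le\sigma(J'')\le(C_1+\epsilon)\,d''N^{-1/2-1/k}.$$

*For cubes one may take $\rho=1$, so that $C_1=C_2=1$.*

*Proof.* If $d''=0$, then $f$ is constant and all three members vanish. Suppose that $d''>0$. By hypothesis $h_j\le\delta\le C_1h$, and hence $h_j\ge h^k/\delta^{k-1}\ge C_2h$. In particular $\delta\to0$. Dividing (2) by

$$\frac{|A|}{12N}\,h^2\int_A|\nabla f|^2=\bigl(d''N^{-1/2-1/k}\bigr)^2$$

gives a quotient between $C_2^2+o(1)$ and $C_1^2+o(1)$. Now take square roots. ∎

The constants named in [1] are the squares of those above. Since $C_2\le1\le C_1$, the inequalities hold with those constants as well. The sharper values, like formula (2) for regular subdivisions, can also be read from Haber's calculation; what is offered here is the proof.

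**4. Examples.** For $k\ge2$, the constants of Theorem 2 are the best that depend only on $k$ and $\rho$. Let the first $k-1$ edges of $A$ have length $C_1$ and the last have length $C_2$, so that $|A|=1$. Cut every edge into the same number of parts. The modulus of regularity is then $\rho$. For $f(x)=x^j$ we have $d''=12^{-1/2}$ and

$$\sigma(J'')=\frac{h_j}{(12N)^{1/2}}=\frac{h_j}{h}\,d''N^{-1/2-1/k}.$$

The ratio $h_j/h$ equals $C_1$ for $j=1$ and $C_2$ for $j=k$.

We have assumed continuity of the gradient only in the open interval, so Theorem 2 covers the hypothesis of [1] whether or not it is read as including the boundary. The distinction matters for the earlier method. Take $f(x)=x\sin(\log x)$ on $(0,1)$, which has a bounded continuous derivative. Expand it to first order about the center $w=h/2$ of the first subinterval. As $x\to0$ the remainder tends to $w\cos(\log w)$, which is not $o(h)$. A proof by uniform Taylor expansion must therefore treat the boundary separately for this integrand, while the proof in Section 3 applies unchanged.

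**5. Discussion.** After adding the variances of the subintervals, the proofs in [1] and [2] use five steps:

(a) a Taylor expansion, with a remainder that is small uniformly over all the subintervals;

(b) the variance of the linear part;

(c) a bound for the variance of the remainder;

(d) a bound for the covariance of the remainder with the linear part;

(e) the convergence of a Riemann sum.

The present proof keeps (b), as the second moments of $z$, and keeps (e). The exact identity (3) replaces the three estimates (a), (c) and (d). We do use (e) for the products $f_jf_l$ and at arbitrary points of the subintervals, where the earlier proofs use it for $|\nabla f|^2$ at the centers. But freedom in the choice of points is already part of the definition of the Riemann integral. The estimates that have disappeared were the cost of evaluating the gradient at the centers.

The ingredients are all familiar. The expression of a variance through two independent copies is classical, and Haber himself uses squared differences within subintervals, in Section 5 of [1], to estimate the error during a computation. Mean squared increments also underlie the analysis of stratified quadrature for random fields in [6]. The passage from averaged squared differences to $\int|\nabla f|^2$ is known, in another setting, from [7]. Using one pair $(u,v)$ throughout is the standard device of common random numbers. Here it enters only the proof, after the variances have been added, and the sample points $x_i$ remain independent. I have not seen these ingredients combined as in (3) to prove Haber's theorem.

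**6. Conclusion.** For an integrand with a bounded continuous gradient, the variance of $J''$ is exactly $|A|/(2N)$ times an average of Riemann sums for squared directional derivatives. Haber's theorem, including its lower bound and its exact constant for cubes, follows from the convergence of those sums.

**References**

1. S. HABER, "A modified Monte-Carlo quadrature," *Math. Comp.*, v. 20, 1966, pp. 361–368.

2. Z. HE & L. ZHU, "Asymptotic normality of extensible grid sampling," arXiv:1705.03181.

3. A. B. OWEN, *Monte Carlo Theory, Methods and Examples*, 2013 (as cited in [2]).

4. A. CARPENTIER & R. MUNOS, "Adaptive stratified sampling for Monte-Carlo integration of differentiable functions," arXiv:1210.5345.

5. V. MISRA, V. K. GOYAL & L. R. VARSHNEY, "Distributed scalar quantization for computing: high-resolution analysis and extensions," arXiv:0811.3617.

6. K. ABRAMOWICZ & O. SELEZNJEV, "Stratified Monte Carlo quadrature for continuous random fields," arXiv:1104.4920.

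7. J. BOURGAIN, H. BREZIS & P. MIRONESCU, "Another look at Sobolev spaces," *Optimal Control and Partial Differential Equations*, IOS Press, Amsterdam, 2001, pp. 439–455.
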